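# Extrapolating Single-Treatment Effects When Some Treatments Are Left Alone: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a treatment deployed alone depends on the values that other treatments take naturally, and factorial experiments override those values. Duarte (2024) showed that this effect is therefore not identified from factorial and observational data. I ask how many of the other treatments an experiment can override before the effect is lost. Suppose there are $K$ other treatments, taken independently with natural prevalence $p<1/2$, and that every available experiment fixes at least $r$ of them. Interactions and confounding with the outcome are unrestricted. If $r/K$ stays below $(1-p)(1-2p)$, the sharp bounds on the average effect shrink to a point exponentially fast in $K$. Above this threshold, their worst-case width tends to that of the purely observational bounds. I determine the Gaussian shape of the transition and the exact exponential rate, and give closed-form bounds that also cover dependent treatments with unequal prevalences. With $n$ units, $r\ll\log n\ll K$, the minimax estimation error is $n^{-(1-2p)/(2-2p)+o(1)}$.

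## 1 Introduction

Trials often bundle several interventions to save money. Duarte (2024) made precise what bundling gives up. The effect of deploying a treatment $A$ alone refers to a world in which a second treatment $B$ takes its natural, confounded value. A factorial experiment fixes both treatments, and an observational study fixes neither. Duarte showed that the two together do not identify the effect. He gave functional and structural assumptions that restore identification, and sharp bounds for two binary treatments.

With many treatments, however, there is room between a full factorial and a dedicated trial. An experiment can fix some of the other treatments, leave the rest alone, and record the values they take. How many can it fix?

As an example, take a hospital that studies a drug alongside twenty other therapies. In routine care, each therapy goes to at most 10% of patients, whatever else they receive, for reasons that are not recorded. Observational data confine the drug's effect on survival to an interval of width 1 (Manski, 1990). Adding the full factorial experiment can leave the width at exactly 1. Now suppose the hospital also runs the trials that fix at least ten of the twenty therapies. None of them resembles routine care, yet together they reduce the width below 0.006, whatever the interactions and confounding.

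In this paper, I show that the answer is governed by one number that can be computed from observational data. If a share $q_j$ of the population takes the most common level of treatment $j$, that number is

$$r^*=\sum_j q_j\,(2q_j-1)_+ .$$

For independent natural treatments, extrapolation succeeds below $r^*$ and fails above it. The positive half extends to dependent treatments. In the homogeneous case, I also find the minimax rate of estimation.

Extrapolation between experiments has been studied mainly as a question of exact identification. Lee, Correa and Bareinboim (2020) give graphical conditions, which fail here. Jeunen et al. (2022) and Elahi, Ghasemi and Kocaoglu (2024) recover single effects from joint interventions in additive-noise models. Kekić, Garrido Mejia and Schölkopf (2025) go in the opposite direction under additivity. Without functional assumptions, Kang and Tian (2006) bound untried interventions by inclusion–exclusion, and Duarte et al. (2024) compute sharp bounds for given instances. To my knowledge, it has not been shown that such bounds collapse as treatments are added, or where this happens.

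Mathematically, the problem is a weighted form of approximate inclusion–exclusion (Linial and Nisan, 1990). The closest result concerns $N$ events of probability $p$ that are $k$-wise independent, with $k$ even. The chance that none occurs is at most $(1-p)^N/\Pr\{\mathrm{Bin}(N,p)\le k/2\}$ (Benjamini, Gurel-Gurevich and Peled, 2012; see Peled, Yadin and Yehudayoff, 2011). This argument, a form of Selberg's sieve, already displays the value $k=2pN$ behind the positive half of my threshold. The converse and the shape of the transition need different constructions. Other borrowed techniques are credited where they are used.

Section 2 states the problem. Section 3 gives the bounds and the threshold, Section 4 treats finite samples, and Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 Extrapolation problem

### 2.1 Non-identifiability result

Let $A$ be binary. Let $B=(B_1,\dots,B_K)$ be the other treatments, each with finitely many levels (at least two), including a default level 0. A value $b$ of $B$ is a *cell*. Potential outcomes $Y_{a,b}$ lie in $[0,1]$. As in Duarte (2024), no treatment causes another. A *model* is any joint law of $A$, $B$ and the potential outcomes. The observed outcome is $Y=Y_{A,B}$, the single-treatment outcome is $Y_a=Y_{a,B}$, and $\mathrm{ATE}=\mathbb E(Y_1-Y_0)$.

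An experiment fixes $B_S=b_S$ for a set $S\subseteq\{1,\dots,K\}$, and may also fix $A$. It reveals the joint law of the outcome and the treatments left alone. The overridden natural values remain unseen. For $1\le r\le K$, the data $\mathcal D_r$ consist of the observational law and all experiments with $|S|\ge r$.

For a law $\pi$ of $B$, call a function $h$ from cells to $[-1,1]$ *invisible at $b$* if

$$\mathbb E_\pi\big[h(B)\,1\{B_{-S}=b_{-S}\}\big]=0\qquad\text{whenever }|S|\ge r .$$

Let $\omega_r(b)$ be the largest value of $h(b)$ among these functions. With $\pi_a$ the law of $B$ given $A=a$, define

$$W_r(\pi)=\sum_b\pi(b)\,\omega_r(b),\qquad W_r=\sum_a\Pr(A=a)\,W_r(\pi_a).$$

**Theorem 2.1.** *Among models with a given law of $(A,B)$, the largest width of the sharp bounds on the ATE from $\mathcal D_r$ is $W_r$. If outcomes are binary and $\delta\le\Pr(Y_{a,b}=1\mid A,B)\le1-\delta$ for all $a,b$, the width is at least $2\delta W_r$.*

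*Proof.* See Appendix A.

Thus $W_r$ gives the width, up to a constant factor, in every nondegenerate binary model.

**Corollary 2.1.1.** *If every cell has positive probability, then $W_r(\pi)>0$ for all $r$. If no cell has probability above $1/2$, then $W_K(\pi)=1$.*

Exact identification therefore fails even for $r=1$, and the full factorial may add nothing to the observational bounds.

### 2.2 A condition on the natural treatments

The positive results use numbers $q_j$ such that

$$\Pr(B_j=0\mid A,B_{-j})\ge q_j\quad\text{almost surely},\qquad j=1,\dots,K. \tag{M}$$

This is a property of the observed law of the treatments. It does not limit confounding: each $B_j$ may be a deterministic function of an unobserved cause of $Y$.

Let $J=\{j:q_j>1/2\}$. For $j\in J$, write $p_j=1-q_j$, $d_j=q_j-p_j$ and $\lambda_j=p_j/q_j$. Define

$$r^*=\sum_{j\in J}q_jd_j,\qquad \Psi(s)=\prod_{j\in J}\psi_j(s),\qquad \psi_j(s)=1-\frac{q_jd_j(1-s)}{q_j+p_js}.$$

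To see why (M) helps, take $K=2$ and consider the units who end up with $(0,0)$. Add their contributions to the mean outcome in the experiment fixing $B_1=0$ and in the one fixing $B_2=0$. Then subtract the mean outcome in the experiment fixing both. Units with one overridden value cancel. What remains is the desired contribution, plus an error from the rarer units with two overridden values. The question is how far this cancellation can go when no small experiment exists.

## 3 Partial identification

### 3.1 Closed-form bounds

Fix $s\in(0,1)$, and put $u_j(w)=(1+\lambda_jw)^2$ and $v(w)=(1-w/s)(1-sw)$. For a cell $b$, let $J(b)=\{j\in J:b_j=0\}$ and $k_b=|J(b)|-r+1$. For $|S|\ge r$, the experiments reveal

$$\phi_{ab}(S)=\mathbb E\big[(Y_{a,b}-\tfrac12)\,1\{B_{-S}=b_{-S}\}\big].$$

Write $[w^i]$ for the coefficient of $w^i$, and define

$$G_{ab}=\sum_{S\subseteq J(b),\ |S|\ge r}\phi_{ab}(S)\,v^{|S|}\prod_{j\in J(b)\setminus S}(u_j-v), \tag{1}$$

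$$\theta_a=\frac12+\sum_b\frac{\sum_{0\le i<k_b}(s^i-s^{2k_b-i})\,[w^i]G_{ab}}{\prod_{j\in J(b)}u_j(s)}. \tag{2}$$

**Theorem 3.1.** *Under (M), for every $s\in(0,1)$,*

$$|\mathbb E(Y_a)-\theta_a|\le\tfrac12\,s^{1-r}\Psi(s),\qquad W_r\le s^{1-r}\Psi(s).$$

*In particular, if $r\le r^*$, then*

$$W_r\le\exp\Big\{-\frac{(r^*-r+1)^2}{2r^*}\Big\}.$$

*Proof.* See Appendix B.

In the hospital example, $K=20$, $q_j=0.9$ and $r^*=14.4$. The choices $s=0.06$, $0.2$ and $0.33$ give $W_5<10^{-7}$, $W_{10}<0.006$ and $W_{12}<0.1$, respectively.

### 3.2 The sharp threshold

The value $r^*$ cannot be improved. This already holds when each treatment has its own independent confounder with the outcome, as in Duarte's motivating example. Below, $\Phi$ is the standard normal distribution function and $C$ denotes an absolute constant.

**Theorem 3.2.** *Let $A,B_1,\dots,B_K$ be independent. Let 0 be a most probable level of each $B_j$, and take $q_j=\Pr(B_j=0)$. Put $\sigma^2=\sum_{j\in J}p_jq_jd_j^2$.*

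*(a) If $r>r^*$, then $W_r\ge1-C(1+r^*)/(r-r^*)^2$. If $J$ is empty, then $W_r=1$ for every $r$.*

*(b) If $\sigma>0$, then for every $r$,*

$$\Big|W_r-\Phi\Big(\frac{r-r^*}{\sigma}\Big)\Big|\le\frac{C(1+r^*)^{1/3}}{\sigma}.$$

*(c) Suppose all $q_j$ equal a fixed $q\in(1/2,1)$, so that all $\psi_j$ equal one function $\psi$. If $K\to\infty$ and $r/K\to\rho\in(0,q(2q-1))$, then*

$$\frac1K\log W_r\longrightarrow\min_{0<s\le1}\{\log\psi(s)-\rho\log s\}<0 .$$

*Proof.* See Appendix C.

With a common prevalence $p=1-q$, the error in (b) is $O(K^{-1/6})$. The width rises from 0 to 1 in a window of order $\sqrt K$ around $r=(1-p)(1-2p)K$. Part (c) shows that the closed-form bounds have the best possible exponential rate.

## 4 Estimation

Narrow population bounds need not be estimable from a realistic sample, so I next consider $n$ independent units. The researcher assigns each unit to observation or to an experiment with $|S|\ge r$. The assignment may depend on the data from earlier units. Let $R_n$ be the smallest worst-case root mean squared error for the ATE, over all such designs and all estimators.

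**Theorem 4.1.** *Let $A,B_1,\dots,B_K$ be independent and binary, with known prevalence $\Pr(B_j=1)=p\in(0,1/2)$. Put $q=1-p$ and $\gamma=(1-2p)/(2-2p)$.*

*(a) There is $c_p>0$ such that, for all $n\ge2$ and $1\le r\le K$,*

$$R_n\ge c_p\max\big\{n^{-\gamma},\ \min(1,\,q^{-r}n^{-1/2})\big\}.$$

*(b) If $r/\log n\to0$ and $K/\log n\to\infty$, then $R_n=n^{-\gamma+o(1)}$.*

*Proof.* See Appendix D.

The design attaining (b) randomizes $A$ and withholds a random set of other treatments, whose size lies between $r$ and $O(\log n)$. The estimator is a weighted average of outcomes.

**Table 1.** Critical fraction of fixed treatments and rate exponent, by natural prevalence. A dedicated trial has exponent 0.5.

| Prevalence $p$ | 0.05 | 0.10 | 0.25 | 0.40 |
|---|---|---|---|---|
| Threshold $r^*/K$ | 0.855 | 0.720 | 0.375 | 0.120 |
| Exponent $\gamma$ | 0.474 | 0.444 | 0.333 | 0.167 |

## 5 Discussion

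Duarte's routes to extrapolation restrict either the response function or the confounding. With many treatments there is a third route, whose condition can be checked in observational data. It uses the fact that most people stay at the default level of most treatments. To take advantage of it, trials should vary how many treatments they fix and record those they leave alone.

The results have three limitations. First, by Theorem 4.1(a), the sample size must grow exponentially in $r$. The threshold describes what the experiments determine in the population, while practical designs need $r$ to be small. Second, the converse is proved for independent natural treatments, and a particular dependent law may do better than (M) guarantees. Third, I have kept the assumptions that treatments do not cause each other and that all studies sample the same population.

# Supplementary material

## A Non-identifiability results

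**Proof of Theorem 2.1.** Take two models with the same data. They share the law of $(A,B)$.

For $|S|\ge r$, the experiment fixing $A=a$ and $B_S=b_S$ reveals $\mathbb E[Y_{a,b}1\{B_{-S}=b_{-S}\}]$. The experiment fixing only $B_S$ reveals the part of this expectation on $\{A=a\}$. The models therefore also share the part on $\{A=1-a\}$.

It follows that the difference between their regression functions $x\mapsto\mathbb E(Y_{a,b}\mid A=1-a,B=x)$, set to zero on null cells, is invisible at $b$ under $\pi_{1-a}$. So is its negative. Now

$$\mathbb E(Y_a)=\mathbb E[Y1\{A=a\}]+\Pr(A=1-a)\sum_b\pi_{1-a}(b)\,\mathbb E(Y_{a,b}\mid A=1-a,B=b).$$

The two values of $\mathbb E(Y_a)$ thus differ by at most $\Pr(A=1-a)W_r(\pi_{1-a})$. Summing over $a$ bounds the width by $W_r$.

Conversely, take a binary model as in the statement. Let $h_{ab}$ attain $\omega_r(b)$ under $\pi_{1-a}$. Add

$$\pm\,\delta\,(2a-1)\,1\{A\ne a\}\,h_{ab}(B)$$

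to $\Pr(Y_{a,b}=1\mid A,B)$, and draw the potential outcomes independently given $(A,B)$.

Studies that leave $A$ alone see $Y_{a,b}$ only on $\{A=a\}$, so their laws do not change. The other laws in $\mathcal D_r$ are unchanged by invisibility. The ATE moves by $\pm\delta W_r$. The model with all success probabilities equal to $1/2$ has $\delta=1/2$ and attains $W_r$. ∎

**Proof of Corollary 2.1.1.** Choose $b'$ differing from $b$ in every coordinate. On $\prod_j\{b_j,b'_j\}$, put $h(x)=\varepsilon(-1)^{\#\{j:x_j\ne b_j\}}/\pi(x)$, and put $h=0$ elsewhere. For small $\varepsilon>0$, this function is invisible at $b$ and $h(b)>0$.

For $r=K$, the only constraint is $\mathbb E_\pi h=0$. Hence $\pi(b)\omega_K(b)=\min\{\pi(b),1-\pi(b)\}$, which gives the second claim. ∎

## B Closed-form bounds

Under (M), each of $\pi_0$, $\pi_1$ and the marginal law of $B$ satisfies $\Pr(B_j=0\mid B_{-j})\ge q_j$. Let $\pi$ be any law with this property. Define the Blaschke product

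$$\beta_b(w)=\prod_{j\in J(b)}\frac{w+\lambda_j}{1+\lambda_jw}.$$

The next proof turns moment conditions into a high-order zero of a bounded analytic function, a general idea used by Borwein, Erdélyi and Kós (1999). Its Poisson-integral step is classical in optimal recovery.

**Lemma B.1.** *Let $B\sim\pi$, and let $\xi$ be any random variable with $|\xi|\le1$. Put $\phi(S)=\mathbb E[\xi1\{B_{-S}=b_{-S}\}]$. Let $\Lambda$ be the summand for $b$ in (2), computed from $\phi$ in place of $\phi_{ab}$. Then*

$$|\phi(\emptyset)-\Lambda|\le\pi(b)\,s^{1-r}\beta_b(s).$$

*Proof.* Write $k=k_b$. Each factor of $\beta_b(s)$ is at least $s$, so $s^{1-r}\beta_b(s)\ge s^k$. If $k\le0$, then $\Lambda=0$ and the claim follows from $|\phi(\emptyset)|\le\pi(b)$. Assume $k\ge1$.

For $F\subseteq J(b)$, let $E_F$ be the event that $B$ differs from $b$ exactly on $F$, and put $\mu(F)=\mathbb E[\xi1_{E_F}]$. For $j\in F$, conditioning on $B_{-j}$ gives $\Pr(E_F)\le\lambda_j\Pr(E_{F\setminus j})$. Thus, for subsets of $J(b)$,

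$$|\mu(F)|\le\pi(b)\prod_{j\in F}\lambda_j,\qquad\phi(S)=\sum_{F\subseteq S}\mu(F).$$

Expanding $u_j=v+(u_j-v)$ gives the identity

$$\widetilde G:=\sum_{F\subseteq J(b)}\mu(F)\,v^{|F|}\prod_{j\in J(b)\setminus F}u_j=\sum_{S\subseteq J(b)}\phi(S)\,v^{|S|}\prod_{j\in J(b)\setminus S}(u_j-v).$$

Every $u_j-v$ vanishes at $w=0$, so the terms with $|S|<r$ are divisible by $w^k$. The coefficients $g_i$ of $\widetilde G$ therefore agree with those of (1) for $i<k$. Since $v(s)=0$, we also have $\widetilde G(s)=\phi(\emptyset)\prod_{j\in J(b)}u_j(s)$. Consequently,

$$\{\phi(\emptyset)-\Lambda\}\prod_{j\in J(b)}u_j(s)=s^k\sum_{i\ge0}g_i\,s^{|i-k|}. \tag{3}$$

The last sum is the Poisson integral at $s$ of the boundary function $w^{-k}\widetilde G(w)$. Its modulus is at most $\max_{|w|=1}|\widetilde G|$.

On the unit circle,

$$|u_j|=1+\lambda_j^2+2\lambda_j\operatorname{Re}w,\qquad|v|=s+s^{-1}-2\operatorname{Re}w .$$

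Hence $|u_j|+\lambda_j|v|$ equals the constant $(1+\lambda_js)(1+\lambda_j/s)$. The first expression for $\widetilde G$ now gives

$$\max_{|w|=1}|\widetilde G|\le\pi(b)\prod_{j\in J(b)}(1+\lambda_js)(1+\lambda_j/s).$$

Substitute this in (3) and divide by $\prod_{j\in J(b)}(1+\lambda_js)^2$. ∎

**Proof of Theorem 3.1.** Put $z_j=(s+\lambda_j)/(1+\lambda_js)\le1$. Conditioning on $B_{-j}$, for one $j$ at a time, gives

$$\mathbb E_\pi\beta_B(s)=\mathbb E_\pi\prod_{j\in J}z_j^{1\{B_j=0\}}\le\prod_{j\in J}(p_j+q_jz_j)=\Psi(s). \tag{4}$$

Apply Lemma B.1 with $\xi=2Y_{a,b}-1$ and sum over $b$. This proves the bound for $\theta_a$.

Next take $\xi=h(B)$ with $h$ invisible at $b$. Then $\Lambda=0$, so

$$\omega_r(b)\le s^{1-r}\beta_b(s)\qquad\text{whenever }\pi(b)>0. \tag{5}$$

Together, (4) and (5) give $W_r\le s^{1-r}\Psi(s)$.

Finally, $q_j+p_js\le1$ implies $\Psi(s)\le e^{-r^*(1-s)}$. Take $s=(r-1)/r^*$, or let $s\downarrow0$ if $r=1$. Then

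$$\log W_r\le-r^*(s\log s+1-s)\le-r^*(1-s)^2/2. \qquad∎$$

## C The threshold

Assume the setting of Theorem 3.2. Then $W_r=W_r(\pi)$, where $\pi$ is the product law of $B$. Put

$$M(b)=\sum_{j\in J(b)}d_j .$$

Each cell has its own threshold at $M(b)$, with a window of order at most $M(b)^{1/3}+1$. Cube-root scales of this kind are known for coefficients of Blaschke powers (Szehr and Zarouf, 2020) and in sieve theory (Brady, 2017). The proof below does not use those results.

**Lemma C.1.** *Let $\pi(b)>0$ and $M=M(b)$. Then*

$$\big|\omega_r(b)-1\{M<r\}\big|\le\min\Big\{1,\frac{(5M^{1/3}+2)^2}{(r-M)^2}\Big\}.$$

*If $M=0$, then $\omega_r(b)=1$.*

*Proof.* **The case $M\ge r$.** With $s=e^{-2t}$,

$$\frac{s+\lambda_j}{1+\lambda_js}=\frac{1-d_j\tanh t}{1+d_j\tanh t}\le e^{-2d_j\tanh t}\le e^{-2d_j(t-t^3/3)}.$$

Use (5) with $t^2=(M-r+1)/M$. This gives

$$\omega_r(b)\le\exp\{-\tfrac43(M-r+1)^{3/2}M^{-1/2}\}.$$

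The claim follows from $\exp(-\frac43y^{3/2})\le y^{-2}$, applied to $y=(M-r)/M^{1/3}$.

**An invisible function.** For $j\in J(b)$, define

$$f_j(x_j,w)=\begin{cases}(w+\lambda_j)/(1+\lambda_jw),&x_j=0,\\-1,&x_j\ne0.\end{cases}$$

For $j\notin J(b)$, the probability $\nu_j=\Pr(B_j=b_j)$ is at most $1/2$. Define $f_j(x_j,w)=1$ if $x_j=b_j$, and $f_j(x_j,w)=-\nu_j/(1-\nu_j)$ otherwise.

In both cases, $f_j$ is analytic and bounded by 1 on the closed unit disk, and $\mathbb Ef_j(B_j,0)=0$. Put $f(x,w)=\prod_jf_j(x_j,w)$, so that $f(b,\cdot)=\beta_b$. By independence,

$$\mathbb E\big[f(B,w)1\{B_{-S}=b_{-S}\}\big]\ \text{ is divisible by }w^{|S|}. \tag{6}$$

Give power series the $\ell^2$ inner product of their coefficients, which equals the $L^2$ inner product on the unit circle. Let $\Pi$ keep the coefficients of degree less than $r$. For a real polynomial $g$ with $\|g\|=1$, set

$$h(x)=\big\langle\Pi\{f(x,\cdot)g\},\ \beta_bg\big\rangle .$$

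This function is real, and $|h|\le1$ by Cauchy–Schwarz. It is invisible at $b$ by (6). Therefore

$$\omega_r(b)\ge h(b)=\|\Pi(\beta_bg)\|^2. \tag{7}$$

If $M=0$, then $\beta_b=1$, and $g=1$ gives $\omega_r(b)=1$.

**The case $0<M<r$.** For $w=e^{i\vartheta}$,

$$\tau(w):=\frac{w\beta_b'(w)}{\beta_b(w)}=\sum_{j\in J(b)}\frac{d_j}{\cos^2(\vartheta/2)+d_j^2\sin^2(\vartheta/2)} .$$

Hence $0\le\tau-M\le M\tan^2(\vartheta/2)=M|1-w|^2/|1+w|^2$.

Let $L=\lceil M^{1/3}\rceil$ and $U=1+w+\dots+w^{L-1}$. Take $g=g_0/\|g_0\|$, where $g_0=(1+w)^2U^3$. This polynomial has degree $3L-1$, so

$$\|wg'\|\le3L-1,\qquad\|g_0\|^2\ge\frac{g_0(1)^2}{3L}=\frac{16L^5}{3}.$$

The bound on $\tau-M$ gives

$$\|(\tau-M)g_0\|\le M\|(1-w^L)^2U\|=M\sqrt{6L}.$$

Write $\beta_bg=\sum_ma_mw^m$. Since $|\beta_b|=1$ on the circle, $\sum_m a_m^2=1$, and Parseval's identity gives

$$\Big\{\sum_m(m-M)^2a_m^2\Big\}^{1/2}=\|(\tau-M)g+wg'\|\le\sqrt{\tfrac98}\,\frac M{L^2}+3L-1\le5M^{1/3}+2 .$$

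By (7) and Chebyshev's inequality,

$$1-\omega_r(b)\le\sum_{m\ge r}a_m^2\le\frac{(5M^{1/3}+2)^2}{(r-M)^2}. \qquad∎$$

**Proof of Theorem 3.2.** The variable $M(B)=\sum_{j\in J}d_j1\{B_j=0\}$ is a sum of independent terms in $[0,1]$. It has mean $r^*$ and variance $\sigma^2\le r^*$, and it never exceeds $2r^*$. With $\ell=(1+r^*)^{1/3}$, Lemma C.1 gives

$$\big|\omega_r(B)-1\{M(B)<r\}\big|\le\min\{1,\ C\ell^2/(r-M(B))^2\}. \tag{8}$$

(a) The event $M(B)>(r+r^*)/2$ has probability at most $4\sigma^2/(r-r^*)^2$. Off this event, (8) gives $1-\omega_r(B)\le C\ell^2/(r-r^*)^2$. Take expectations. If $J$ is empty, then $M\equiv0$ and $W_r=1$.

(b) By the Berry–Esseen theorem, the distribution function of $M(B)$ is uniformly within $C/\sigma$ of the normal one with the same mean and variance. In particular, $\Pr(|M(B)-r|\le t)\le Ct/\sigma$ for $t\ge1$. The expectation of the right side of (8) is then at most

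$$C\sum_{i\ge0}4^{-i}\Pr\big(|M(B)-r|\le2^i\ell\big)\le C\ell/\sigma .$$

Combine this with the normal approximation to $\Pr\{M(B)<r\}$.

(c) Let $I(\rho)$ be the stated minimum. Theorem 3.1 gives $\limsup K^{-1}\log W_r\le I(\rho)$. Also $I(\rho)<0$, because $\psi(1)=1$ and $\psi'(1)=q(2q-1)>\rho$.

For the lower bound, let $m<r$. The functions $x\mapsto\pm[w^m]f(x,w)$ are bounded by 1 and are invisible at $b$ by (6). Averaging their values at $b$ over $b\sim\pi$ gives

$$W_r\ge|c_m|,\qquad c_m=[w^m]\,\mathbb E\beta_B(w)=[w^m]\,\psi(w)^K .$$

On a circle $|w|=s\le1$, the modulus of $(w+\lambda)/(1+\lambda w)$ is largest at $w=s$. Hence $|\psi(w)|\le\psi(|w|)$ on the unit disk.

Fix $\rho'\in(0,\rho)$ and $0<\varepsilon<\rho-\rho'$. The function $s\psi'(s)/\psi(s)$ runs continuously from 0 to $q(2q-1)$ on $[0,1]$, so it equals $\rho'$ at some $s\in(0,1)$. For small $t>0$, Cauchy's estimate at the radii $se^{\pm t}$ gives

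$$|c_m|s^m\le\psi(s)^K\exp\{-t|m-\rho'K|+O(t^2K)\}.$$

For $t$ small and fixed, the terms with $|m-\rho'K|>\varepsilon K$ thus sum to $o(\psi(s)^K)$. But $\sum_mc_ms^m=\psi(s)^K$. So, for large $K$, some $m$ with $|m-\rho'K|\le\varepsilon K$ satisfies $|c_m|s^m\ge\psi(s)^K/(CK)$, and this $m$ is less than $r$. Letting $\varepsilon\downarrow0$ yields

$$\liminf K^{-1}\log W_r\ge\log\psi(s)-\rho'\log s\ge I(\rho').$$

The function $I$ is finite and concave on $(0,q(2q-1))$, and hence continuous there. Let $\rho'\uparrow\rho$. ∎

## D Estimation rates

Write $d=q-p$, $\lambda=p/q$ and $L=(\log n)/(2q)$. Then

$$e^{-dL}=n^{-\gamma},\qquad e^{pL}=n^{1/2-\gamma},\qquad e^{-qL}=n^{-1/2}.$$

The use of generating functions on internally tangent disks comes from population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017).

**Proof of Theorem 4.1(a).** Suppose that functions $h_b$ with values in $[-1,1]$ satisfy, for all $b$ and all $|S|\ge r$,

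$$h_b(b)=\Delta>0,\qquad\big|\mathbb E\{h_b(B)\mid B_{-S}=b_{-S}\}\big|\le\frac1{2\sqrt n}. \tag{9}$$

Compare the binary model having all success probabilities $1/2$ with the model

$$\Pr(Y_{a,b}=1\mid A,B)=\tfrac12+\tfrac12(2a-1)\,1\{A\ne a\}\,h_b(B).$$

Their ATEs differ by $\Delta/2$. In every permitted study, given the treatments that are revealed, the second model has success probability $(1+y)/2$ with $y^2\le1/(4n)$. Its Kullback–Leibler divergence from a fair coin is at most $y^2$. By the chain rule, the total divergence under any adaptive design is at most $1/4$. Le Cam's two-point inequality gives $R_n\ge c\Delta$, with $c$ absolute.

The choice $h_b=\Delta1_{\{b\}}$ satisfies (9) with $\Delta=\min\{1,q^{-r}/(2\sqrt n)\}$. This proves one of the two bounds.

For the other, define

$$H(z)=\sum_{i\ge0}\eta_iz^i=\frac d2\,e^{-dL}\,\frac p{p+qz}\Big\{1-\exp\Big(dL-L\,\frac{1+z}{1-z}\Big)\Big\}.$$

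The braces vanish at $z=-\lambda$, so $H$ is analytic in the open unit disk. There the braces have modulus at most $2e^{dL}$, and $|p+qz|\ge q|z|-p$. The maximum principle gives $|H|\le p$, and therefore $|\eta_i|\le1$. Set

$$h_b(x)=\eta_{\#\{j:\,b_j=0,\,x_j=1\}}\;(-\lambda)^{\#\{j:\,b_j=1,\,x_j=0\}} .$$

If $b_j=1$ for some $j\in S$, the conditional mean in (9) is zero, since $p-q\lambda=0$. Otherwise it equals $e_{|S|}$, where $e_m=\sum_i\binom mip^iq^{m-i}\eta_i$. For $|u|<1$,

$$\sum_{m\ge0}e_mu^m=\frac1{1-qu}\,H\Big(\frac{pu}{1-qu}\Big)=\frac d2\,e^{-dL}\big\{1-e^{-2pL/(1-u)}\big\}.$$

Since $\operatorname{Re}\{1/(1-u)\}>1/2$, Cauchy's estimate gives $|e_m|\le\frac d2e^{-(d+p)L}\le1/(2\sqrt n)$ for $m\ge1$. Thus (9) holds with

$$\Delta=\eta_0=\tfrac d2\,n^{-\gamma}(1-n^{-\lambda}). \qquad∎$$

**Proof of Theorem 4.1(b).** The lower bound is part (a). For the upper bound, let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients.

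**Weights.** Fix $\alpha<1$ close to 1, and put

$$V(y)=\exp\Big\{-2pL\,\frac{\alpha y}{1-\alpha y}\Big\}.$$

Let $T$ be the Taylor polynomial of $1/V$ of degree $r-1$. Then $VT=1-\sum_{m\ge r}Q_my^m$ for some real numbers $Q_m$.

The coefficients of $1/V$ are nonnegative. So, for $|y|\le1/\alpha$ and any $u\in(0,1)$,

$$|T(y)|\le u^{-r}\exp\{2pLu/(1-u)\}.$$

Because $r=o(\log n)$ and $u$ can be taken arbitrarily small, $|T|\le n^{o(1)}$ on this disk.

On the open disk with diameter $(x,1)$, we have $\operatorname{Re}\{\zeta/(1-\zeta)\}>x/(1-x)$. I use this twice, with $\zeta=\alpha y$.

First, $x=-1$ gives $|V|\le e^{pL}$ for $|y|<1/\alpha$. Hence $|Q_m|\le\alpha^mn^{1/2-\gamma+o(1)}$, uniformly in $m$.

Second, define $\kappa>1$ by $q+p\kappa=1/\alpha$. For $|z|<\kappa$, the point $\alpha(q+pz)$ lies in the disk with $x=2\alpha q-1$. Hence

$$|(VT)(q+pz)|\le n^{-\gamma_\alpha+o(1)},\qquad\gamma_\alpha=\frac{p(2\alpha q-1)}{2q(1-\alpha q)}.$$

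Here $\gamma_\alpha\uparrow\gamma$ as $\alpha\uparrow1$. Since $\kappa>1$, Cauchy's estimate gives the same bound for the $\|\cdot\|_1$ norm in $z$.

Put $D=\lceil\log n/\log(1/\alpha)\rceil$ and $Q(y)=\sum_{m=r}^DQ_my^m$. The omitted coefficients have total size at most $n^{-1/2-\gamma+o(1)}$, and $\|(q+pz)^m\|_1=1$. Therefore

$$\|Q\|_1\le n^{1/2-\gamma+o(1)},\qquad\|1-Q(q+pz)\|_1\le n^{-\gamma_\alpha+o(1)}. \tag{10}$$

**Design and estimator.** Independently for each unit, draw $a$ by a fair coin, draw $m$ with probability $|Q_m|/\|Q\|_1$, and draw $S$ uniformly among the sets of size $m$. Fix $A=a$ and $B_S=0$.

Let $N$ be the number of zeros in the cell that the unit receives. Put $\varepsilon=2\sqrt{(\log n)/K}$ and $N_0=(1-\varepsilon)qK$. For large $n$, $N_0>D$. With $Y^{\mathrm{obs}}$ the unit's outcome, the estimator is the sample mean of

$$X=2(2a-1)\,Y^{\mathrm{obs}}\,\|Q\|_1\operatorname{sgn}(Q_m)\;q^m\binom Km\binom Nm^{-1}1\{N\ge N_0\}.$$

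**Variance.** On $\{N\ge N_0\}$,

$$q^m\binom Km\binom Nm^{-1}\le\Big(\frac{qK}{N_0-D}\Big)^D=n^{o(1)},$$

because $\varepsilon\to0$, $D/K\to0$ and $D=O(\log n)$. By (10), the estimator has standard deviation at most $n^{-\gamma+o(1)}$.

**Bias.** For $F\subseteq J(b)$, let $b^F$ be $b$ with the coordinates in $F$ switched to 1. Then $\pi(b^F)=\pi(b)\lambda^{|F|}$. Let $\Delta_b(i)\in[-1,1]$ be the average of $\mathbb E(Y_{1,b}-Y_{0,b}\mid B=b^F)$ over the sets $F\subseteq J(b)$ of size $i$. Thus $\mathrm{ATE}=\sum_b\pi(b)\Delta_b(0)$.

The average of $\mathbb E[(Y_{1,b}-Y_{0,b})1\{B_{-S}=b_{-S}\}]$ over the sets $S\subseteq J(b)$ of size $m$ is $\pi(b)\sum_i\binom mi\lambda^i\Delta_b(i)$. It follows that

$$\mathbb EX=\sum_{b:\,|J(b)|\ge N_0}\pi(b)\sum_i\Delta_b(i)\,[z^i]\,Q(q+pz).$$

The bias is therefore at most

$$\|1-Q(q+pz)\|_1+\Pr\{\mathrm{Bin}(K,q)<N_0\}.$$

By Chernoff's inequality, the last probability is at most $e^{-\varepsilon^2qK/2}\le1/n$. With (10) and the variance bound, this gives $R_n\le n^{-\gamma_\alpha+o(1)}$. Let $\alpha\uparrow1$. ∎
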